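\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\allowdisplaybreaks

\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\w{{\bf w}}
\def\g{{\bf g}}
\def\p{{\bf p}}
\def\ba{{\bf a}}
\def\bc{{\bf c}}
\def\br{{\bf r}}
\def\bu{{\bf u}}
\def\bv{{\bf v}}
\def\mR{{\mathbb R}}
\def\mE{{\mathbb E}}
\def\cA{{\cal A}}
\def\cD{{\cal D}}
\def\cP{{\cal P}}
\def\cR{{\cal R}}
\def\cS{{\cal S}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Gaussian linear systems and convex estimators -- exact random duality in finite dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

Stojnic's finite dimensional analysis \cite{Sto16} gives the exact probability that $\ell_1$ minimization recovers a sparse vector from a Gaussian linear system. It does not describe the output when recovery fails or when the data are noisy. Such questions are commonly studied through Gordon's comparison, which replaces the random matrix by a random vector and yields inequalities for the optimal value. We show that this replacement can be made exact. Consider any convex program in which a standard Gaussian matrix $B$ enters only through a constraint $\|B\w\|_2\leq s$. If the number of rows of $B$ is drawn from an explicit Poisson-type law with parameter $t$, then the optimal value and the least-norm minimizer have \emph{the same distributions} as in the program with $(t\|\w\|_2-\g^T\w)_+$ in place of $\|B\w\|_2$, where $\g$ is a standard Gaussian vector. We then pass to a fixed number of equations, for $\ell_1$ minimization and for least squares with an arbitrary convex penalty and nonzero Gaussian noise. In the latter case, on the event that the residual is nonzero, the law of the estimator is that of the vector problem multiplied by an explicit weight. This gives the exact law of the LASSO in all finite dimensions. As an application, for proportionally growing dimensions and i.i.d. signal entries, we prove a joint central limit theorem for the LASSO's squared error, model size, and number of false discoveries. In the same regime we show that the debiased LASSO gives simultaneous confidence intervals for all coordinates with asymptotically exact coverage.

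\vspace*{0.25in} \noindent {\bf Index Terms: Finite dimensions; linear systems of equations; random duality; $\ell_1$ minimization; LASSO}.

\section{Introduction}
\label{sec:intro}

Let $A\in\mR^{m\times n}$ and $\z\in\mR^m$ have independent standard normal entries, let $\tilde\x\in\mR^n$ and $\sigma\geq 0$ be fixed, and let
\begin{equation}
\y=A\tilde\x+\sigma\z. \label{eq:model}
\end{equation}
Two standard ways to estimate $\tilde\x$ from $A$ and $\y$ are
\begin{equation}
\min_\x\ \|\x\|_1\quad\mbox{subject to}\quad A\x=\y, \label{eq:l1}
\end{equation}
and, for a convex penalty $f$,
\begin{equation}
\min_\x\ \frac12\|\y-A\x\|^2+f(\x). \label{eq:pls}
\end{equation}
Throughout, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_0$ counts nonzero entries. The choice $f=\lambda\|\cdot\|_1$ is the LASSO. A complete performance analysis of (\ref{eq:l1}) or (\ref{eq:pls}) would give the distribution of the solution for the actual $m$ and $n$ at hand. That is the goal of this paper.

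Two lines of work bear on it. The first is integral geometry. It located the phase transition of (\ref{eq:l1}) \cite{Don06} and of general convex programs \cite{ALMT}. In \cite{Sto16} it gave, for $\sigma=0$ and a $k$-sparse $\tilde\x$, an exact formula for the failure probability $p_{err}(k,m,n)$ of (\ref{eq:l1}). The underlying angles and conic intrinsic volumes are studied further in \cite{MT,GNP,KS,FW}. This approach is exact, but it answers a yes-or-no question.

The second line is \emph{random duality}. It was developed in \cite{Sto09,Sto13} from Gordon's inequality \cite{Gordon} and formulated as the convex Gaussian min-max theorem in \cite{TOH}. It handles noise and general penalties. It gives inequalities between optimal values, however, and it reaches the minimizer only indirectly, by showing that certain regions have too large an objective. Together with message passing \cite{BM} it has led to laws of large numbers and concentration bounds for the LASSO \cite{MM,CMW}. Asymptotic normality of one-dimensional projections of debiased estimators is studied in \cite{JM,BZ}. For a given design, the density of the LASSO and its subgradient is known \cite{Zhou}, in a form that depends on the whole matrix $A$.

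We show that the exactness of the first approach carries over to the second. Put
\begin{equation}
\w(\x)\triangleq\begin{bmatrix}\x-\tilde\x\\ \sigma\end{bmatrix},\qquad B\triangleq\begin{bmatrix}A&-\z\end{bmatrix},\qquad \rho(\w)\triangleq t\|\w\|-\g^T\w, \label{eq:defw}
\end{equation}
where $t>0$ and $\g$ is a standard normal vector. Then $\|\y-A\x\|=\|B\w(\x)\|$. By the \emph{random dual} of a program we mean the program obtained on replacing $\|B\w\|$ by $\rho(\w)_+=\max(\rho(\w),0)$. Our results are the following.

\begin{enumerate}
\item If the number of equations is random, with the law $\pi_t$ given in (\ref{eq:pi}), then the solution of any convex program that involves $B$ only through a constraint $\|B\w\|\leq s$ has exactly the distribution of the solution of its random dual (Theorem \ref{thm:dual}). Ties are broken by least norm. No smoothness, separability, or strong convexity is needed.
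\item For fixed $m$, the outputs of (\ref{eq:l1}) other than $\tilde\x$ are distributed as the dual outputs other than $\tilde\x$ that have exactly $m$ nonzero entries, up to the factor $1/\pi_t(m)$ (Corollary \ref{cor:l1}).
\item For fixed $m$ and $\sigma>0$, and on the event that the residual is nonzero, the solution of (\ref{eq:pls}) is the dual solution evaluated at a vector $\hat\g$ whose density we compute (Theorem \ref{thm:fixed}). For $t=\sqrt m$ this density is at most $\sqrt{4\pi m}$ times the standard normal one, whatever $f$ and $n$ are. For the LASSO it is an elementary function of the dual solution (Corollary \ref{cor:lasso}).
\item For the LASSO with $m$ proportional to $n$, $\sigma>0$, and i.i.d. signal entries, the exact law yields a central limit theorem and asymptotically exact simultaneous confidence intervals (Theorem \ref{thm:asym}).
\end{enumerate}

There are two main sections. Section \ref{sec:random} treats a random number of equations and Section \ref{sec:fixed} a fixed one. In both, each new result is derived first and stated at the end of its derivation. Section \ref{sec:rel} returns to the closest earlier ideas.

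\section{Random number of equations}
\label{sec:random}

In this section $d\geq1$ is arbitrary, $\g$ is standard normal in $\mR^d$, and $B_m\in\mR^{m\times d}$ consists of the first $m$ rows of an infinite standard normal array. For $m=0$ we set $B_0\w=0$. Let $Q_l(t)$ be the probability that a standard normal vector in $\mR^l$ has norm at least $t$, with $Q_0=Q_{-1}=0$.

We rely on two classical facts about the conic intrinsic volumes $\upsilon_0(C),\dots,\upsilon_d(C)$ of a cone $C$. For a polyhedral cone, $\upsilon_l(C)$ is the sum over the $l$-faces of the products of internal and external angles. These are the quantities computed in \cite{Sto16}.

\begin{theorem}[Crofton and Steiner formulas; \cite{SW,ALMT,MT}]
\label{thm:known}
Let $C\subset\mR^d$ be a closed convex cone that is not a linear subspace, and put $\upsilon_l(C)=0$ for $l>d$. For all $m\geq0$ and $t>0$,
\begin{align}
P(C\cap\ker B_m\neq\{0\})&=2\big(\upsilon_{m+1}(C)+\upsilon_{m+3}(C)+\cdots\big), \label{eq:crofton}\\
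P\Big(\max_{\w\in C,\,\|\w\|\leq1}\g^T\w\geq t\Big)&=\sum_{l=0}^d\upsilon_l(C)Q_l(t). \label{eq:steiner}
\end{align}
\end{theorem}

The maximum in (\ref{eq:steiner}) is the length of the projection of $\g$ onto $C$. Define $\pi_t(m)\triangleq\frac12(Q_{m+1}(t)-Q_{m-1}(t))$ for $m\geq0$. Integration by parts gives
\begin{equation}
\pi_t(0)=\frac12Q_1(t),\qquad \pi_t(m)=\frac{e^{-t^2/2}\,t^{m-1}}{2^{(m+1)/2}\,\Gamma(\frac{m+1}{2})},\quad m\geq1. \label{eq:pi}
\end{equation}
These numbers sum to one by telescoping. Let $M$ have the law $\pi_t$ and be independent of the array. For large $t$, $M$ is close to $t^2$ with fluctuations of order $t$. We will compare the two random closed convex cones
\begin{equation}
\cP_M\triangleq\{(\w,s):\ \|B_M\w\|\leq s\},\qquad \cD_t\triangleq\{(\w,s):\ \rho(\w)_+\leq s\}. \label{eq:cones}
\end{equation}
The comparison is made first for zero residuals, then for arbitrary residuals, and finally for minimizers.

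\subsection{Zero residuals}

By the definition of $\pi_t$ we have $2(\pi_t(l-1)+\pi_t(l-3)+\cdots)=Q_l(t)$, where the sum runs over nonnegative arguments. Averaging (\ref{eq:crofton}) over $M$ therefore produces the right side of (\ref{eq:steiner}). The event in (\ref{eq:steiner}) says that $\rho(\w)\leq0$ for some nonzero $\w\in C$. It follows that for every nonempty compact convex $K\subset\mR^d$,
\begin{equation}
P(\exists\,\w\in K:\ B_M\w=0)=P(\exists\,\w\in K:\ \rho(\w)\leq0). \label{eq:zero}
\end{equation}
Indeed, both sides equal one if $0\in K$. Otherwise we take for $C$ the cone generated by $K$, which is closed and contains no line.

\subsection{Arbitrary residuals}

The law $\pi_t$ does not depend on $d$. We may therefore add many new unknowns and let them absorb the residual.

Let $K\subset\mR^d\times[0,\infty)$ be nonempty, compact, and convex, and set
\[
X=\min_{(\w,s)\in K}\big(\|B_M\w\|-s\big),\qquad Y=\min_{(\w,s)\in K}\big(\rho(\w)-s\big).
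\]
For $\epsilon>0$ consider the compact convex set
\[
K_N=\big\{(\w,\w')\in\mR^{d+N}:\ \sqrt N\|\w'\|\leq s+\epsilon\ \mbox{ for some $s$ with }(\w,s)\in K\big\}.
\]
We apply (\ref{eq:zero}) to $K_N$, with the matrix $[B_M\ B']$ and the vector $(\g,\g')$. Here $B'$ and $\g'$ consist of the first $N$ terms of infinite sequences of fresh standard normal columns and entries. Almost surely $B'B'^T/N\to I$ and $\|\g'\|/\sqrt N\to1$.

For large $N$, the smallest value of $\sqrt N\|\w'\|$ subject to $B_M\w+B'\w'=0$ is $\|(B'B'^T/N)^{-1/2}B_M\w\|$. This tends to $\|B_M\w\|$ uniformly on $K$. Hence the event on the left of (\ref{eq:zero}) holds for all large $N$ if $X<\epsilon$, and fails for all large $N$ if $X>\epsilon$.

On the right of (\ref{eq:zero}) it is best to take $\w'$ parallel to $\g'$. The event there holds if and only if
\[
t\sqrt{\|\w\|^2+s'^2/N}-\g^T\w\leq s'\|\g'\|/\sqrt N\quad\mbox{for some }(\w,s)\in K,\ 0\leq s'\leq s+\epsilon.
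\]
Again by uniform convergence, it holds for all large $N$ if $Y<\epsilon$, and fails for all large $N$ if $Y>\epsilon$.

Thus $P(X\leq\epsilon)=P(Y\leq\epsilon)$ whenever $\epsilon>0$ is not an atom of $X$ or of $Y$. Letting $\epsilon\downarrow0$ gives
\begin{equation}
P(K\cap\cP_M\neq\emptyset)=P(K\cap\cD_t\neq\emptyset). \label{eq:hit}
\end{equation}
Both cones lie in $\{s\geq0\}$, so (\ref{eq:hit}) holds for every compact convex $K\subset\mR^{d+1}$.

\subsection{Minimizers}
\label{sec:min}

Write $\p=(\w,s)$ and let $F:\mR^{d+1}\to\mR\cup\{+\infty\}$ be proper, closed, and convex. Let $\cS$ stand for either $\cP_M$ or $\cD_t$, and put $\val(F)=\inf_{\cS}F$. The event $\{\val(F)<c\}$ is the increasing union over $i\geq1$ of the events that $\cS$ meets the compact convex set $\{F\leq c-1/i,\ \|\p\|\leq i\}$. By (\ref{eq:hit}), $\val(F)$ has the same law for both choices of $\cS$.

Suppose first that $F$ is strongly convex, and let $\phi$ be smooth with compact support. For small $\epsilon\geq0$ the function $F+\epsilon\phi$ is also strongly convex. On $\{\val(F)<\infty\}$ it has a unique minimizer $\p_\epsilon$ over $\cS$, and for $\epsilon>0$
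\begin{equation}
\phi(\p_\epsilon)\leq\frac{\val(F+\epsilon\phi)-\val(F)}{\epsilon}\leq\phi(\p_0). \label{eq:sandwich}
\end{equation}
Since $F(\p_\epsilon)\leq F(\p_0)+2\epsilon\|\phi\|_\infty$, strong convexity gives $\p_\epsilon\to\p_0$. So the quotient in (\ref{eq:sandwich}) is bounded and tends to $\phi(\p_0)$.

Let $\psi_i(c)=i\arctan(c/i)$, extended continuously to $c=+\infty$. The number $\mE\psi_i(\val(F+\epsilon\phi))$ is the same for both choices of $\cS$. Hence so is its right derivative at $\epsilon=0$, which is
\[
\mE\big[\psi_i'(\val(F))\,\phi(\p_0);\ \val(F)<\infty\big].
\]
Letting $i\to\infty$ shows that $\mE[\phi(\p_0);\val(F)<\infty]$ is the same for both choices.

For a general $F$ we apply this to $F+\delta\|\p\|^2$ and let $\delta\downarrow0$. Assume $\val(F)<\infty$. Every cluster point of the regularized minimizers minimizes $F$ over $\cS$, and their norms are at most the norm of any minimizer of $F$ over $\cS$. They therefore converge to the least-norm minimizer if the minimum is attained, and they leave every compact set otherwise. Since $\phi$ has compact support, dominated convergence completes the proof of the following theorem.

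\begin{theorem}[Exact random duality]
\label{thm:dual}
Let $d\geq1$ and $t>0$, and let $F:\mR^{d+1}\to\mR\cup\{+\infty\}$ be proper, closed, and convex. Let $B_M$ be a standard normal matrix with an independent number $M\sim\pi_t$ of rows, and let $\g$ be a standard normal vector. Then the programs
\[
\min_{\w,s}\big\{F(\w,s):\ \|B_M\w\|\leq s\big\}\qquad\mbox{and}\qquad\min_{\w,s}\big\{F(\w,s):\ (t\|\w\|-\g^T\w)_+\leq s\big\}
\]
have optimal values with the same law. They attain a finite minimum with the same probability, and on that event their least-norm minimizers have the same law.
\end{theorem}

Rows with a general covariance are covered by a linear change of $\w$. Losses other than the Euclidean one are covered when the penalty is quadratic. Indeed, the Fenchel dual of $\min_\x\ell(A\x)+\frac\lambda2\|\x\|^2$ is $\min_\w\ell^*(\w)+\frac1{2\lambda}\|A^T\w\|^2$, and Theorem \ref{thm:dual} applies to it with a random number of unknowns.

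\subsection{The output of the standard $\ell_1$}

For (\ref{eq:l1}) the number of equations can be read from the solution, so the randomization is easy to undo. We claim that, almost surely, a solution $\hat\x$ of (\ref{eq:l1}) is unique and satisfies
\begin{equation}
\hat\x=\tilde\x\qquad\mbox{or}\qquad\|\hat\x\|_0=m. \label{eq:count}
\end{equation}
This is clear for $m=0$. For $m\geq1$, linear programming duality gives a vector $\bc$ such that all solutions are supported on $\{i:|(A^T\bc)_i|=1\}$. Almost surely, for every $\bc$ this set has at most $m$ elements and the corresponding columns are linearly independent. So the solution is unique and $\|\hat\x\|_0\leq m$.

Now fix $S$ with $|S|<m$. Given the columns $A_S$, the vector $\y-A_S\tilde\x_S$ is Gaussian with covariance $(\sigma^2+\|\tilde\x_{S^c}\|^2)I$. If this covariance is nonzero, then almost surely no feasible point is supported on $S$. If it is zero, the only such point is $\tilde\x$. This proves (\ref{eq:count}).

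We use Theorem \ref{thm:dual} with $F(\w(\x),0)=\|\x\|_1$ and $F=+\infty$ elsewhere. By (\ref{eq:count}), only the term $M=m$ contributes to the solutions that differ from $\tilde\x$ and have $m$ nonzero entries.

\begin{corollary}[Exact law of the $\ell_1$ output]
\label{cor:l1}
In the Gaussian model (\ref{eq:model}) let $\sigma\geq0$, and let $\hat\x$ solve (\ref{eq:l1}). For $t>0$ let $\bar\x$ be the minimizer of $\|\x\|_1$ subject to $\rho(\w(\x))\leq0$ that is nearest to $\tilde\x$. Then for every Borel set $\cA\subset\mR^n\setminus\{\tilde\x\}$,
\[
P(\hat\x\in\cA)=\frac{P(\bar\x\in\cA,\ \|\bar\x\|_0=m)}{\pi_t(m)},
\]
where each event includes the feasibility of its program. In particular, for $\sigma=0$ and $\|\tilde\x\|_0=k$,
\[
p_{err}(k,m,n)=P(\bar\x\neq\tilde\x,\ \|\bar\x\|_0=m)/\pi_t(m).
\]
\end{corollary}

Thus the quantity computed in \cite{Sto16} is the total mass of the law in Corollary \ref{cor:l1}.

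\section{Fixed number of equations}
\label{sec:fixed}

We turn to (\ref{eq:pls}), where $m$ cannot be read from the solution. From now on $\sigma>0$, $d=n+1$, and $f:\mR^n\to\mR\cup\{+\infty\}$ is proper, closed, and convex. The random dual of (\ref{eq:pls}) is
\begin{equation}
\min_\x\ \frac12\rho(\w(\x))_+^2+f(\x). \label{eq:dualpls}
\end{equation}

Let $\hat\x$ be the minimizer of (\ref{eq:pls}) nearest to $\tilde\x$, and let $\br=\y-A\hat\x$. Let $\cR$ be the event that a minimizer exists and $\br\neq0$. On $\cR$ define
\begin{equation}
\hat\bv\triangleq\frac{B^T\br}{\|\br\|},\qquad \hat\g\triangleq t\,\frac{\w(\hat\x)}{\|\w(\hat\x)\|}+\hat\bv. \label{eq:ghat}
\end{equation}
On the dual side, let $U_t$ be the set of $\g$ for which (\ref{eq:dualpls}) has a minimizer $\bar\x$ with $\rho(\w(\bar\x))>0$. We will see that it is then the only minimizer. On $U_t$ we use the abbreviations
\begin{equation}
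\w=\w(\bar\x),\quad \rho=\rho(\w),\quad \tau=\|\w\|,\quad \bu=\w/\tau,\quad \bv=\g-t\bu,\quad \nu=t\rho/\tau. \label{eq:abbr}
\end{equation}
By convexity, such a minimizer is characterized by
\begin{equation}
\rho=-\bv^T\w>0,\qquad \rho\,\bv_{1:n}\in\partial f(\bar\x). \label{eq:kkt}
\end{equation}
On $\cR$ the triple $(\hat\x,\hat\bv,\|\br\|)$ satisfies the same conditions as $(\bar\x,\bv,\rho)$. Therefore
\begin{equation}
\hat\g\in U_t,\qquad \hat\x=\bar\x(\hat\g),\qquad \|\br\|=\rho(\hat\g), \label{eq:pathwise}
\end{equation}
where $\bar\x(\hat\g)$ and $\rho(\hat\g)$ denote the dual quantities at $\g=\hat\g$. It remains to find the law of $\hat\g$.

\subsection{Gradients}

We first add the gradient to Theorem \ref{thm:dual}. Let $L(\x)$ be either $\frac12\|B_M\w(\x)\|^2$ or $\frac12\rho(\w(\x))_+^2$. Both are convex and continuously differentiable. Let $\x^*$ be the minimizer of $L+f$ nearest to $\tilde\x$. We claim that $(\x^*,L(\x^*),\nabla L(\x^*))$ has the same law in both cases, on the event that $\x^*$ exists.

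If $f$ is differentiable and strongly convex, then $\nabla L(\x^*)=-\nabla f(\x^*)$. The claim then follows from Theorem \ref{thm:dual} with $F(\w(\x),s)=s^2/2+f(\x)$ and $F=+\infty$ elsewhere.

In general we replace $f$ by $f_\epsilon+\delta\|\x-\tilde\x\|^2$, where $f_\epsilon$ is the Moreau envelope of $f$. As $\epsilon\downarrow0$, these strongly convex objectives increase to $L+f+\delta\|\x-\tilde\x\|^2$, and their minimizers converge to its minimizer. As $\delta\downarrow0$, the latter converges to $\x^*$ or leaves every compact set, as in Section \ref{sec:min}. Since $L$ and $\nabla L$ are continuous, testing against continuous functions with compact support proves the claim.

When $L(\x^*)>0$, the triple determines $\bv$ in the dual case and $\hat\bv$ in the original case, by the same formula. The first $n$ entries are $-\nabla L/\sqrt{2L}$, and the last is fixed by $\bv^T\w=-\sqrt{2L}$. The case $M=0$ has $L=0$ and does not contribute. Hence, for bounded measurable $\phi\geq0$,
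\begin{equation}
\sum_{m\geq1}\pi_t(m)\,\mE_m[\phi(\hat\x,\hat\bv);\cR]=\mE[\phi(\bar\x,\bv);\ \g\in U_t], \label{eq:mix}
\end{equation}
where $\mE_m$ refers to $m$ equations. The expectations on the left do not depend on $t$. We will separate them by varying $t$ on the right.

\subsection{Changing $t$}
\label{sec:change}

\subsubsection{Regularity of the dual solution}

Fix a point of $U_t$ and a corresponding minimizer. For $\x$ in a small closed ball around this minimizer and for nearby $\g$, the quantity $\rho(\w(\x))$ is bounded away from zero. There $L$ is smooth in $(\x,\g)$, and
\[
\nabla_\x^2L\succeq\rho(\w(\x))\,t\,\nabla_\x^2\|\w(\x)\|\succeq cI
\]
for some $c>0$, because $\sigma>0$. The minimizer of $L+f$ over the ball is therefore unique and Lipschitz in $\g$. For nearby $\g$ it lies in the interior of the ball, and by convexity it is then the unique global minimizer. So $U_t$ is open, and $\bar\x$ and all quantities in (\ref{eq:abbr}) are locally Lipschitz on it.

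By the envelope theorem, the optimal value $V(\g)$ of (\ref{eq:dualpls}) has gradient $-\rho\w$ on $U_t$. Its Hessian thus exists and is symmetric almost everywhere. Let $D$ denote the derivative in $\g$, and put $\Pi=I-\bu\bu^T$. From $\bu=-\nabla V/\|\nabla V\|$ we get
\[
D\bu=-\Pi\,\nabla^2V/\|\nabla V\|.
\]
The matrices $\Pi\nabla^2V$ and $\Pi\nabla^2V\,\Pi$ have the same characteristic polynomial, and the second is symmetric. Hence the eigenvalues $\kappa_1,\dots,\kappa_{n+1}$ of $tD\bu$ are real almost everywhere.

\subsubsection{A shift that preserves the solution}

The conditions (\ref{eq:kkt}) involve $\g$ and $t$ only through $\bv=\g-t\bu$. For $\zeta>0$ consider
\begin{equation}
T_\zeta(\g)\triangleq\g+(\zeta-1)\,t\,\bu(\g). \label{eq:shift}
\end{equation}
The dual with parameter $\zeta t$ and vector $T_\zeta(\g)$ has the same $\bar\x$, $\bv$, and $\rho$ as the dual with parameter $t$ and vector $\g$. So $T_\zeta$ is a bijection from $U_t$ onto $U_{\zeta t}$, and its inverse is a map of the same kind. Both maps are locally Lipschitz.

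Wherever $\bu$ is differentiable, $DT_\zeta$ is therefore invertible for every $\zeta>0$. This means that $1+(\zeta-1)\kappa_i\neq0$ for all $\zeta>0$, which forces $0\leq\kappa_i\leq1$. Thus, almost everywhere,
\begin{equation}
\det DT_\zeta=\prod_{i=1}^{n+1}(1-\kappa_i+\kappa_i\zeta)>0. \label{eq:jac}
\end{equation}

Let $\varphi$ be the standard normal density on $\mR^{n+1}$. Since $t\bv^T\bu=-\nu$,
\begin{equation}
e^{t^2/2}\varphi(\g)=e^{\nu}\varphi(\bv),\qquad e^{\zeta^2t^2/2}\varphi(T_\zeta(\g))=e^{\zeta\nu}\varphi(\bv). \label{eq:gauss}
\end{equation}
Also, (\ref{eq:pi}) gives $e^{\zeta^2t^2/2}\pi_{\zeta t}(m)=\zeta^{m-1}e^{t^2/2}\pi_t(m)$ for $m\geq1$. We write (\ref{eq:mix}) at the parameter $\zeta t$, change variables by $T_\zeta$ on its right side, and multiply by $\zeta e^{(\zeta^2-1)t^2/2}$. The result is
\begin{equation}
\sum_{m\geq1}\zeta^m\pi_t(m)\,\mE_m[\phi(\hat\x,\hat\bv);\cR]
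=\mE\Big[\phi(\bar\x,\bv)\ \zeta\,e^{(\zeta-1)\nu}\prod_{i=1}^{n+1}(1-\kappa_i+\kappa_i\zeta);\ \g\in U_t\Big]. \label{eq:pgf}
\end{equation}

Given $\g$, the factor that follows $\phi$ is the probability generating function of
\begin{equation}
\bar M\triangleq1+\mathrm{Poisson}(\nu)+\sum_{i=1}^{n+1}\mathrm{Bernoulli}(\kappa_i), \label{eq:Mbar}
\end{equation}
with independent summands. All its coefficients are nonnegative, so we may integrate term by term and compare the coefficients of $\zeta^m$. Finally we choose $\phi(\x,\bv)$ to be a function of $\bv+t\w(\x)/\|\w(\x)\|$. This gives the main result of the section.

\begin{theorem}[Exact law of penalized least squares -- finite dimensions]
\label{thm:fixed}
In the Gaussian model (\ref{eq:model}) let $m,n\geq1$ and $\sigma>0$. Let $f$ be proper, closed, and convex, and let $t>0$. On the event $\cR$ that (\ref{eq:pls}) has a minimizer with nonzero residual, we have $\hat\x=\bar\x(\hat\g)$, with $\hat\g$ as in (\ref{eq:ghat}). For every Borel set $\cA\subset\mR^{n+1}$,
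\begin{equation}
P(\cR,\ \hat\g\in\cA)=\mE[W_m(\g);\ \g\in\cA],\qquad W_m(\g)\triangleq\frac{P(\bar M=m\,|\,\g)}{\pi_t(m)}\,{\bf 1}_{U_t}(\g), \label{eq:W}
\end{equation}
where $\bar M$ is given by (\ref{eq:Mbar}).
\end{theorem}

When $P(\cR)=1$, the theorem says that $\hat\g$ is a standard normal vector conditioned on $\bar M=m$. This holds for every $t$, and $t=\sqrt m$ is a convenient choice. The inequality $\Gamma(x+\frac12)\leq\sqrt{2\pi}(x/e)^x$ gives $\pi_{\sqrt m}(m)\geq(4\pi m)^{-1/2}$. Moreover, no atom of a Poisson($\nu$) variable exceeds $(2e\nu)^{-1/2}$ \cite[Proposition A.2.7]{BHJ}, and adding an independent variable preserves this bound.

\begin{corollary}[Transfer of arbitrary events]
\label{cor:transfer}
In the setting of Theorem \ref{thm:fixed} let $t=\sqrt m$. For every Borel set $\cA$ and every $\delta>0$,
\begin{align*}
P(\cR,\ \hat\g\in\cA)&\leq\sqrt{4\pi m}\ P(\g\in\cA),\\
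P\big(\cR,\ \hat\g\in\cA,\ \|\br\|\geq\delta\sqrt m\,\|\w(\hat\x)\|\big)&\leq2\delta^{-1/2}\,P(\g\in\cA).
\end{align*}
\end{corollary}

The event $\cA$ need not be separated from the typical solution by a gap in the objective. It may concern the support, a single coordinate, or the largest coordinate.

\subsection{Polyhedral penalties and the LASSO}

Suppose that $f$ is polyhedral. Its domain is then a finite disjoint union of relatively open polyhedra, which we call cells, and $f$ is affine on each cell. Fix a cell of dimension $j$. Let the orthonormal columns of $R\in\mR^{(n+1)\times j}$ span its directions, with a zero last row appended. Let $\ba\in\mR^j$ be the gradient of $f$ along the cell in this basis.

On the set of $\g\in U_t$ for which $\bar\x$ lies in the cell, (\ref{eq:kkt}) gives $\rho R^T\bv=\ba$. A locally Lipschitz function has zero derivative almost everywhere on a set where it is constant. Hence, almost everywhere on our set, $D\w=RJ$ for a $j\times(n+1)$ matrix $J$, and
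\[
D\bu=\Pi RJ/\tau,\qquad D\rho=-\bv^TRJ-\w^T,\qquad R^T\bv\,D\rho+\rho R^T(I-tD\bu)=0.
\]
Put $H=\nu R^T\Pi R$. This matrix is positive definite because $\bu_{n+1}\neq0$. Multiplying the last equation on the right by $\Pi R$ gives
\[
(H+\ba\ba^T/\rho^2)\,J\Pi R=\rho R^T\Pi R.
\]
The nonzero eigenvalues of $tD\bu$ are those of $(t/\tau)J\Pi R=(H+\ba\ba^T/\rho^2)^{-1}H$. For $j\geq1$ they are $1$, repeated $j-1$ times, and $1/(1+q)$, where
\begin{equation}
q\triangleq\ba^TH^{-1}\ba/\rho^2. \label{eq:q}
\end{equation}
For $j=0$ there are none, and we set $q=0$. In both cases, given $\g$,
\begin{equation}
\bar M\ \overset{d}{=}\ j+\mathrm{Poisson}(\nu)+\mathrm{Bernoulli}\Big(\frac1{1+q}\Big). \label{eq:polyM}
\end{equation}

Now let $f=\lambda\|\cdot\|_1$ with $\lambda>0$. The cells are the sign patterns, so $j=\|\bar\x\|_0$. A minimizer of (\ref{eq:pls}) or (\ref{eq:dualpls}) with zero loss satisfies $0\in\partial f$ and must be $0$. Consequently $P(\cR)=1$ and $U_t=\{\g:\rho(\w(0))>0\}$. Let $\eta(x;\theta)=\mathrm{sign}(x)(|x|-\theta)_+$ act entrywise. Then (\ref{eq:kkt}) becomes
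\begin{equation}
\bar\x=\eta\Big(\tilde\x+\frac\tau t\,\g_{1:n};\ \frac\lambda\nu\Big),\qquad
\tau=\|\w(\bar\x)\|,\qquad \nu=t^2-\frac t\tau\,\g^T\w(\bar\x). \label{eq:soft}
\end{equation}
These equations have exactly one solution with $\tau,\nu>0$ if $\g\in U_t$, and none otherwise. Inverting $H$ by the Sherman--Morrison formula, we obtain the following.

\begin{corollary}[Exact law of the LASSO -- finite dimensions]
\label{cor:lasso}
In the Gaussian model (\ref{eq:model}) let $m,n\geq1$ and $\sigma,\lambda,t>0$, and let $\hat\x$ be the LASSO. For $\g\in U_t$ let $(\bar\x,\tau,\nu)$ solve (\ref{eq:soft}), let $S$ be the support of $\bar\x$, and let $j=|S|$. Then $\mE\phi(\hat\x)=\mE[\phi(\bar\x)W_m]$ for every measurable $\phi\geq0$, where
\begin{equation}
W_m=\frac1{\pi_t(m)}\cdot\frac{e^{-\nu}\nu^{m-j}}{(m-j)!}\cdot\frac{q+(m-j)/\nu}{q+1},\qquad
q=\frac{\lambda^2}{\nu\rho^2}\left(j+\frac{(\mathrm{sign}(\bar\x_S)^T\bu_S)^2}{1-\|\bu_S\|^2}\right). \label{eq:Wlasso}
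\end{equation}
Here $\rho$ and $\bu$ are as in (\ref{eq:abbr}), and $W_m=0$ if $j>m$ or $\g\notin U_t$.
\end{corollary}

\subsection{Two closed-form checks}

First take $f=0$ and $m>n$, which is ordinary least squares. Then $j=n$, $q=0$, and $\bv=(0,\dots,0,-s)$ with $s=\rho/\sigma$. Also $\nu=ts\bu_{n+1}$, and the map $(\bu_{1:n},s)\mapsto\g$ has a constant Jacobian. By (\ref{eq:gauss}), (\ref{eq:W}), and (\ref{eq:polyM}), the pair $(\bu_{1:n},s)$ evaluated at $\hat\g$ has density proportional to
\[
(1-\|\bu_{1:n}\|^2)^{(m-n-1)/2}\ s^{m-n-1}e^{-s^2/2}.
\]
So $\|\br\|^2/\sigma^2$ is chi-square with $m-n$ degrees of freedom and is independent of $\hat\x$. The error $\hat\x-\tilde\x$ has a scaled multivariate Student law with $m-n+1$ degrees of freedom. These are the classical answers.

Next take Corollary \ref{cor:l1} with $n=2$, $m=1$, $\sigma=0$, and $\tilde\x=(1,0)$. For $\|\g\|>t$ the dual feasible set is a wedge with apex $\tilde\x$ and uniformly distributed orientation. The event $\{\bar\x\neq\tilde\x,\|\bar\x\|_0=1\}$ occurs when the wedge misses the direction $(-1,0)$ by less than $\pi/4$. It has probability $\frac14e^{-t^2/2}$. Since $\pi_t(1)=\frac12e^{-t^2/2}$, we get $p_{err}(1,1,2)=\frac12$, which is indeed $P(|A_{12}|>|A_{11}|)$.

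\subsection{Asymptotics}
\label{sec:asym}

We now use Corollary \ref{cor:lasso} in the linear regime. Fix $\alpha,\sigma,\lambda_0>0$ and let $n\to\infty$ with
\begin{equation}
m=\lfloor\alpha n\rfloor,\qquad \lambda=\lambda_0\sqrt m,\qquad \tilde\x_i=\xi_i/\sqrt m. \label{eq:regime}
\end{equation}
The $\xi_i$ are i.i.d. copies of a variable $\xi$ with $0<\mE\xi^2<\infty$, independent of $A$ and $\z$. This is the scaling of \cite{BM}, written for a matrix with entries of unit variance. We take $t=\sqrt m$ and apply Theorem \ref{thm:fixed} conditionally on the signal.

Let $G$ and $G_0$ be standard normals, with $\xi,G,G_0$ independent. For $\vartheta=(\tau,\theta)\in(0,\infty)^2$ define the following functions of $(\xi,G)$:
\[
\omega=\eta(\xi+\tau G;\theta)-\xi,\qquad \iota={\bf 1}_{\{|\xi+\tau G|>\theta\}},\qquad
h_\vartheta=\begin{bmatrix}\omega^2/2\\ G\omega\end{bmatrix},\qquad
\psi_\vartheta=\begin{bmatrix}\omega^2\\ \iota\\ \iota{\bf 1}_{\{\xi=0\}}\end{bmatrix}.
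\]
Put $\mu(\vartheta)=\mE\psi_\vartheta$ and
\[
\Psi(\vartheta)=\begin{bmatrix}(\tau^2-\sigma^2)/2\\ \tau-\lambda_0\tau/\theta\end{bmatrix}-\frac1\alpha\mE h_\vartheta.
\]
Gaussian integration by parts gives $\mE G\omega=\tau\mE\iota$. So $\Psi=0$ is the pair of state evolution and calibration equations of \cite{BM}, where a solution $\vartheta_*=(\tau_*,\theta_*)\in(0,\infty)^2$ is shown to exist. Let $b=\lambda_0/\theta_*$. At $\vartheta_*$ we have $\mE\iota=\alpha(1-b)$.

\subsubsection{Fluctuations of the dual}

We have $|\omega|\leq\tau|G|+\theta$. Almost surely $\partial_\tau\omega=G\iota$ and $\partial_\theta\omega=-\varsigma\iota$, where $\varsigma=\mathrm{sign}(\xi+\tau G)$. Also $\mE[\iota\,|\,\xi]$ is smooth in $\vartheta$, with derivatives locally bounded uniformly in $\xi$. Hence $\Psi$ and $\mu$ are continuously differentiable. Let $\dot\Psi$ and $\dot\mu$ be their Jacobians at $\vartheta_*$. With all quantities evaluated at $\vartheta_*$, set
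\[
a_1=\frac{\mE G^2\iota}\alpha,\qquad a_2=\frac{\theta_*\mE G\varsigma\iota}{\alpha\tau_*},\qquad a_3=\frac{\theta_*^2\mE\iota}{\alpha\tau_*^2},\qquad \gamma=1-a_1+2a_2-a_3.
\]
Since $\omega=\tau_*G-\theta_*\varsigma$ when $\iota=1$, we have $\gamma=1-\mE[\omega^2\iota]/(\alpha\tau_*^2)\geq\sigma^2/\tau_*^2$. Differentiation gives
\[
\dot\Psi=\begin{bmatrix}\tau_*(1-a_1+a_2)&\frac{\tau_*^2}{\theta_*}(a_2-a_3)\\[2pt] 1-b-a_1&\frac{\tau_*}{\theta_*}(b+a_2)\end{bmatrix},\qquad
\det\dot\Psi=\frac{\tau_*^2}{\theta_*}\big(\gamma(b+a_3)+(a_2-a_3)^2\big)>0.
\]

Let $\omega_i$ and $\iota_i$ denote the values at $(\xi_i,\g_i)$. With $\theta=\lambda_0m/\nu$, the equations (\ref{eq:soft}) say that $\sqrt m(\bar\x_i-\tilde\x_i)=\omega_i$ and $\Psi_n(\vartheta)=0$, where
\[
\Psi_n(\vartheta)=\begin{bmatrix}(\tau^2-\sigma^2)/2\\ \tau-\lambda_0\tau/\theta-\sigma\g_{n+1}/\sqrt m\end{bmatrix}-\frac1m\sum_{i=1}^nh_\vartheta(\xi_i,\g_i).
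\]

Write ${\mathbb G}_nh=n^{-1/2}\sum_i(h(\xi_i,\g_i)-\mE h)$. Near $\vartheta_*$, the functions $\omega^2$, $G\omega$, and $G\omega/\tau$ are Lipschitz in $\vartheta$ with a square integrable constant. The indicators in $\psi_\vartheta$ form VC classes. All these classes are therefore Donsker, and they depend continuously on $\vartheta$ in $L^2$. Thus ${\mathbb G}_n$ is $O_P(1)$ uniformly over them. It also changes by $o_P(1)$ when $\vartheta_*$ is replaced by a sequence that converges to it in probability \cite[Chapter 19, in particular Lemma 19.24]{vdV}.

In particular, $\Psi_n-\Psi=O_P(n^{-1/2})$ uniformly near $\vartheta_*$. With probability tending to one, the continuous map $\vartheta\mapsto\vartheta-\dot\Psi^{-1}\Psi_n(\vartheta)$ sends the ball of radius $n^{-1/4}$ around $\vartheta_*$ into itself. Brouwer's theorem gives a zero $\vartheta_n$ of $\Psi_n$ in this ball. By the uniqueness in (\ref{eq:soft}), it describes $\bar\x$. Linearizing the equation $\Psi_n(\vartheta_n)=0$ yields
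\[
\sqrt n(\vartheta_n-\vartheta_*)=\dot\Psi^{-1}\left(\frac1\alpha{\mathbb G}_nh_{\vartheta_*}+\begin{bmatrix}0\\ \sigma\g_{n+1}/\sqrt\alpha\end{bmatrix}\right)+o_P(1).
\]

Collect the squared error, the model size, and the number of false discoveries of a vector $\x$ in
\[
\Theta(\x)\triangleq\big(m\|\x-\tilde\x\|^2,\ \|\x\|_0,\ \#\{i:\x_i\neq0,\ \tilde\x_i=0\}\big)^T.
\]
Since $\Theta(\bar\x)=\sum_i\psi_{\vartheta_n}(\xi_i,\g_i)$,
\begin{equation}
n^{-1/2}\big(\Theta(\bar\x)-n\mu(\vartheta_*)\big)={\mathbb G}_n\psi_{\vartheta_*}+\dot\mu\sqrt n(\vartheta_n-\vartheta_*)+o_P(1). \label{eq:lin}
\end{equation}
The last equation of (\ref{eq:soft}) gives $(j+\nu-m)/\sqrt n=\Delta_n(\vartheta_n)$, where
\[
\Delta_n(\vartheta)\triangleq\frac1{\sqrt n}\sum_{i=1}^n\Big(\iota_i-\frac{\g_i\omega_i}\tau\Big)-\sqrt{\frac mn}\,\frac{\sigma\g_{n+1}}\tau.
\]
The summands have mean zero for every $\vartheta$, so $\Delta_n(\vartheta_n)=\Delta_n(\vartheta_*)+o_P(1)$. By the central limit theorem, (\ref{eq:lin}) and $\Delta_n(\vartheta_*)$ converge jointly to a centered Gaussian vector. Its covariance is that of the pair
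\begin{equation}
Z\triangleq\psi_{\vartheta_*}+\dot\mu\,\dot\Psi^{-1}\left(\frac{h_{\vartheta_*}}\alpha+\begin{bmatrix}0\\ \sigma G_0/\sqrt\alpha\end{bmatrix}\right),\qquad
\Delta\triangleq\iota-\frac{G\omega}{\tau_*}-\frac{\sqrt\alpha\,\sigma G_0}{\tau_*}, \label{eq:ZD}
\end{equation}
with $\omega$ and $\iota$ taken at $\vartheta_*$. We apply the identity $\mE(G\phi(G)-\phi'(G))^2=\mE\phi(G)^2+\mE\phi'(G)^2$ to $\phi=\omega/\tau_*$ and obtain
\begin{equation}
\Var\Delta=\frac{\mE\omega^2+\alpha\sigma^2}{\tau_*^2}+\mE\iota=\alpha(2-b). \label{eq:varD}
\end{equation}

\subsubsection{Handling the weight}

We have $\nu/n\to\alpha b$ in probability and $m-j-\nu=O_P(\sqrt n)$. The last factor of $W_m$ in (\ref{eq:Wlasso}) thus tends to one, whatever $q\geq0$ is. Stirling's formula gives $\pi_{\sqrt m}(m)\sim(4\pi m)^{-1/2}$ and the local limit theorem for the Poisson factor. Hence $W_m=W^*_n+o_P(1)$, where
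\begin{equation}
W_n^*\triangleq\sqrt{\frac2b}\,\exp\Big(-\frac{\Delta_n(\vartheta_*)^2}{2\alpha b}\Big). \label{eq:Wstar}
\end{equation}
The variables $W_n^*$ are bounded, and $\mE W_n^*\to1$ by (\ref{eq:varD}). Since $\mE W_m=P(\cR)=1$,
\begin{equation}
\mE|W_m-W_n^*|=2\mE(W_n^*-W_m)_++o(1)\to0. \label{eq:L1}
\end{equation}
So, up to $o(1)$ in total variation, the joint law of the signal and $\hat\g$ is the product law of the signal and $\g$ multiplied by the bounded weight $W_n^*$. In particular, all the $o_P$ and $O_P$ estimates above remain valid with $\hat\g$ in place of $\g$.

For the limiting Gaussian vector, the weight (\ref{eq:Wstar}) amounts to adding an independent $N(0,\alpha b)$ variable to the last coordinate and conditioning the sum to vanish. By (\ref{eq:varD}) that sum has variance $2\alpha$. Using (\ref{eq:pathwise}), we conclude that $n^{-1/2}(\Theta(\hat\x)-n\mu(\vartheta_*))$ converges to a centered Gaussian vector with covariance
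\begin{equation}
\Sigma\triangleq\Cov(Z)-\frac1{2\alpha}\Cov(Z,\Delta)\Cov(Z,\Delta)^T. \label{eq:Sigma}
\end{equation}

\subsubsection{Handling the largest coordinate}

Consider the debiased LASSO with the degrees-of-freedom adjustment of \cite{JM,BZ},
\begin{equation}
\hat\x^{d}\triangleq\hat\x+\frac{A^T\br}{m-\|\hat\x\|_0},\qquad \hat s\triangleq\frac{\|\br\|}{m-\|\hat\x\|_0}. \label{eq:debias}
\end{equation}
The denominator is positive with probability tending to one. By (\ref{eq:ghat}), with the dual quantities evaluated at $\hat\g$,
\begin{equation}
\frac{\hat\x^d_i-\tilde\x_i}{\hat s}-\hat\g_i=\Big(\frac{m-j}\nu-1\Big)\frac{\omega_i}\tau=O_P\Big(\sqrt{\frac{\log n}n}\Big)\quad\mbox{uniformly in }i\leq n. \label{eq:sup}
\end{equation}

Fix $\epsilon\in(0,1)$ and define $c_n$ by $P(|G|\leq c_n)^n=1-\epsilon$. Let $c_n'$ be either of $c_n\pm n^{-1/4}$. Then $P(\max_{i\leq n}|\g_i|\leq c_n')\to1-\epsilon$.

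Replace each $\g_i$, $i\leq n$, that has $|\g_i|>c_n'$ by a fresh normal variable conditioned to lie in $[-c_n',c_n']$. The modified vector is independent of the set of replaced indices. This set has size $O_P(1)$, and the $i$-th summand of $\Delta_n(\vartheta_*)$ is at most a constant times $1+\g_i^2$ in absolute value. The modification therefore changes $\Delta_n(\vartheta_*)$ by $O_P(n^{-1/2}\log n)$, and $W_n^*$ by $o(1)$ in $L^1$. Together with (\ref{eq:L1}), this gives
\[
P\Big(\max_{i\leq n}|\hat\g_i|\leq c_n'\Big)=\mE\Big[W_n^*;\ \max_{i\leq n}|\g_i|\leq c_n'\Big]+o(1)\to1-\epsilon.
\]
The error in (\ref{eq:sup}) is $o_P(n^{-1/4})$. We have therefore proved the following.

\begin{theorem}[Fluctuations of the LASSO and simultaneous coverage]
\label{thm:asym}
Consider the LASSO in the Gaussian model (\ref{eq:model}) and the regime (\ref{eq:regime}), with fixed $\alpha,\sigma,\lambda_0>0$ and i.i.d. $\xi_i$ satisfying $0<\mE\xi^2<\infty$. As $n\to\infty$:
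\begin{enumerate}
\item The vector $n^{-1/2}(\Theta(\hat\x)-n\mu(\vartheta_*))$ converges in law to $N(0,\Sigma)$, with $\Sigma$ given by (\ref{eq:ZD}) and (\ref{eq:Sigma}).
\item For fixed $\epsilon\in(0,1)$, with $P(|G|\leq c_n)^n=1-\epsilon$ and with $\hat\x^d$ and $\hat s$ as in (\ref{eq:debias}),
\[
P\big(|\hat\x_i^d-\tilde\x_i|\leq c_n\hat s\ \mbox{ for all }i=1,\dots,n\big)\to1-\epsilon.
\]
\end{enumerate}
\end{theorem}

The intervals in the second part use neither $\sigma$ nor the law of $\xi$, and the signal need not be sparse. The subtracted term in (\ref{eq:Sigma}) is the effect of fixing the number of equations.

\subsection{Gordon's inequality and tube formulas}
\label{sec:rel}

Theorem \ref{thm:dual} accounts for the factor of two in the convex Gaussian min-max theorem \cite{TOH}. Let $V_m$ and $\bar V$ be the infima of $F$ over $\cP_m$ and $\cD_t$. Since $V_m$ is nondecreasing in $m$ and $V_M$ has the law of $\bar V$,
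\[
P(V_m\leq c)\leq\frac{P(\bar V\leq c)}{P(M\leq m)},\qquad P(V_m\geq c)\leq\frac{P(\bar V\geq c)}{P(M\geq m)}.
\]
Here $P(M\leq m)=\frac12(Q_m(t)+Q_{m+1}(t))$, so for $t=\sqrt m$ both denominators tend to $\frac12$. The form of the random dual is due to \cite{Gordon,Sto13,TOH}. There the place of $t$ is taken by the norm of a second Gaussian vector. A non-asymptotic comparison of Gordon type for the trajectories of iterative algorithms is given in \cite{Panahi}.

The Crofton and Steiner formulas were used together in \cite{ALMT,MT,GNP} to derive concentration and normal approximation for the recovery probability. Identity (\ref{eq:zero}) is an exact form of that connection. When $F$ pins $\w$ to a single point, Theorem \ref{thm:dual} reduces to a one-sided version of the classical Poisson mixture representation of the noncentral chi-square law. The map (\ref{eq:shift}) moves the level sets of $V$ along their normals. Its Jacobian (\ref{eq:jac}) is the curvature polynomial familiar from the tube formulas of Steiner and Weyl and from their Gaussian versions \cite{AT}. To our knowledge, the equality in law of the minimizers and the conditioning formula (\ref{eq:W}) are new.

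\section{Conclusion}
\label{sec:conc}

For convex programs that see a Gaussian matrix through the Euclidean norm of a residual, random duality becomes an identity once the number of equations is suitably randomized. The identity holds in every dimension and covers the minimizer as well as the optimal value. For $\ell_1$ minimization and for noisy penalized least squares the randomization can be removed, at the price of conditioning on a single integer. This extends the finite dimensional analysis of \cite{Sto16} from the probability of failure to the distribution of the output. It also reduces fine asymptotic questions about the LASSO to questions about sums and maxima of independent variables.

Two restrictions remain. The argument does not cover problems in which both the loss and the penalty lack rotational symmetry, such as $\ell_1$-penalized logistic regression. It also uses the Gaussian law of the matrix in an essential way, so it does not address the question raised in \cite{Sto16} about exact formulas for other statistics.

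\end{document}
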